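# EXACT ORDERS OF CONVERGENCE OF THE PROXIMAL POINT ALGORITHM FOR SUBANALYTIC MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rate guarantees for the proximal point algorithm are usually upper estimates derived from an error bound. Here the actual order of convergence is determined for locally maximal monotone mappings in finite dimensions whose graphs are semialgebraic or subanalytic. No regularity, uniqueness or objective function is assumed. Summable relative errors are allowed. The proximal parameters are at least 1, and their cumulative sums $t_k$ grow by a bounded factor per step.

Each solution carries a finite chain of convex cones with rational exponents. A sequence converging to that solution terminates, converges Q-linearly, or has its error bounded above and below by multiples of $t_k^{-\alpha}$. Any one of its limiting directions determines $\alpha$. Sequences with different exponents approach at nonacute angles to each other, so at most $2n$ exponents occur at one solution in dimension $n$. This bound is sharp.

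For real-analytic mappings the exponents lie among $1/2,1/4,1/6,\ldots$ and can be read from Taylor expansions along lines. With bounded parameters, every exponent found that way is attained. The classification extends to variable metrics with summable changes and to subanalytic averaged iterations.

**Keywords:** *proximal point algorithm, local maximal monotonicity, exact convergence rates, directional convergence, higher-order graphical derivatives, subanalytic mappings, variable metrics, operator splitting*

## 1 Introduction

Let $\mathcal H$ be a Hilbert space of finite dimension $n$. Convex programs, saddle point problems and monotone variational inequalities all ask for a point of $Z=T^{-1}(0)$, where $T:\mathcal H\rightrightarrows\mathcal H$ is monotone. The proximal point algorithm [17] looks for one through the iterations

$$z^k=y^{k+1}+c_kw^{k+1},\qquad w^{k+1}\in T(y^{k+1}),\qquad \|z^{k+1}-y^{k+1}\|\le\varepsilon_k\|z^{k+1}-z^k\|. \tag{1.1}$$

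The execution is exact when $z^{k+1}=y^{k+1}$. In terms of $t_k=1+c_0+\cdots+c_{k-1}$, we assume that

$$c_k\ge1,\qquad t_{k+1}\le\Lambda t_k\ \text{ for some }\Lambda,\qquad \varepsilon_k\in[0,1),\qquad \textstyle\sum_k\varepsilon_k<\infty. \tag{1.2}$$

This covers bounded parameters, for which $t_k$ is of order $k$, as well as geometric progressions.

Following Pennanen [16] and Rockafellar [18], we fix $\bar z\in Z$ and require maximal monotonicity only relative to an open convex neighborhood $\mathcal Z\times\mathcal W$ of $(\bar z,0)$. A sequence will be called *admissible* if it satisfies (1.1)–(1.2) with $(y^k,w^k)\in\mathcal Z\times\mathcal W$ and converges to $\bar z$ without reaching it. Convergence to some solution from a good enough start is provided by [18, Theorem 2.1].

Rockafellar discovered in [18] that the approach to $\bar z$ is directional. Under a tighter error test than the one in (1.1), the cluster points of

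$$u^k=(z^k-\bar z)/r_k,\quad\text{where } r_k=\|z^k-\bar z\|,$$

belong to the normal cone $N_Z(\bar z)$. He deduced that $r_k\to0$ Q-linearly when the graphical derivative of $T$ satisfies

$$\zeta\in N_Z(\bar z),\quad 0\in DT(\bar z\,|\,0)(\zeta)\quad\Longrightarrow\quad\zeta=0. \tag{1.3}$$

The directional property was carried over to Fejér monotone sequences in [2], and linear convergence was shown to be generic in [19]. But is (1.3) necessary? What does the algorithm do when it fails? How much does the direction of approach reveal about the speed?

The general results available for degenerate problems are one-sided. They start from an error bound $\operatorname{dist}(z,Z)\le a\|w\|^\gamma$ for $w\in T(z)$, with $\gamma<1$, and lead to estimates like $O(k^{-\gamma/(2(1-\gamma))})$; see Luque [13], Li and Mordukhovich [11], and Borwein, Li and Tam [4]. Exact rates have been computed for special configurations in [1] and [15]. For analytic gradient flows there are the characteristic exponents of Kurdyka, Mostowski and Parusiński [10] and the exact rates of Choi and Hung [6]. Those rest on Łojasiewicz inequalities for a potential, which a monotone mapping need not have.

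We answer the three questions under the standing assumption that

$$\text{the intersection of }\operatorname{gph}T\text{ with some closed ball around }(\bar z,0)\text{ is subanalytic.} \tag{1.4}$$

This holds for real-analytic mappings and for semialgebraic ones, including those of semidefinite and second-order cone programming. We construct rational numbers $1=p_0<p_1<\cdots<p_m$ and closed convex cones

$$\mathcal H=K_{-1}\supset K_0\supsetneq K_1\supsetneq\cdots\supsetneq K_m,$$

where $K_0$ is the kernel of $DT(\bar z\,|\,0)$ and $K_m$ is the tangent cone $T_Z(\bar z)$. Theorem 2.3 says that every admissible sequence has a *type* $i\in\{0,\ldots,m\}$. Its limiting directions all lie in

$$C_i=K_{i-1}\cap K_i^\circ, \tag{1.5}$$

where $K_i^\circ$ is the polar cone. Type 0 entails Q-linear convergence, and type $i\ge1$ entails

$$\|z^k-\bar z\|\asymp t_k^{-1/(p_i-1)}.$$

Here $\asymp$ means that the ratio of the two sides stays between positive constants, which may depend on the sequence. There are no logarithmic factors, and no sequence alternates indefinitely between fast and slow orders.

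The cones $C_i$ are mutually nonacute, which limits the number of types to $2n$. They also furnish a criterion for linear convergence that is strictly weaker than (1.3). On the other hand, with bounded parameters, (1.3) turns out to be necessary at relative interior points of the solution set. That is shown in Section 3, where the real-analytic case is also worked out explicitly. Section 4 treats averaged iterations and variable metrics, the directional analysis for the latter having been left open in [18].

The proof rests on a separation of time scales. At distance $r$ from $\bar z$, a lapse of order $r^{1-p_i}$ in $t_k$ brings the iterates close to $\bar z+K_i$, but is too short to move them along that cone. Rotation could obstruct the attraction. It is damped at the first level by the proximal steps, and excluded at higher levels by a homogeneity estimate of Bénilan and Crandall [3].

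## 2 Central results on rates and directions

As in [16] and [18], we replace $T$ by a globally maximal monotone mapping having the same graph within $\mathcal Z\times\mathcal W$. This affects neither admissible sequences nor (1.4). We also translate so that $\bar z=0$.

Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$, and so are the functions built from them by algebraic operations and infima [7]. We need one fact about such functions [14, Proposition 5.2]. *If $g(x,r)$ is definable, then for each $x$ either $g(x,r)=0$ for all small $r>0$, or $g(x,r)/r^p$ has a finite nonzero limit as $r\searrow0$ for some rational $p$. Only finitely many exponents $p$ occur as $x$ varies.* In the vanishing case we say that the exponent is $\infty$.

For a unit vector $u$, $\delta\in(0,1)$ and small $r>0$, let

$$\mu(u,\delta,r)=\min\Big\{r,\ \inf\big\{\|w\|\ \big|\ w\in T(z),\ \|z-ru\|\le\delta r\big\}\Big\}.$$

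This function is definable by (1.4). Its exponent in $r$ lies in $[1,\infty]$, is monotone in $\delta$, and takes finitely many values. It is therefore constant for small $\delta$. We call that constant the *order* $p(u)$ of $T$ in the direction $u$.

Let $p_0=1$, let $p_1<\cdots<p_m$ be the finite orders greater than 1 (possibly $m=0$), and put

$$K_i=\{0\}\cup\{\lambda u\mid\lambda>0,\ p(u)>p_i\}\quad\text{for } i=0,\ldots,m.$$

These cones will be identified through the rescaled mappings $\Delta_{p,r}(\zeta)=r^{-p}T(r\zeta)$, whose limits are higher-order graphical derivatives like those in [9].

**Theorem 2.1** (the chain of cones). *For each rational $p\ge1$, the mappings $\Delta_{p,r}$ converge graphically as $r\searrow0$ to a maximal monotone mapping $D_p$ with $D_p(\lambda\zeta)=\lambda^pD_p(\zeta)$ for $\lambda>0$. In particular $D_1=DT(0\,|\,0)$. The cones $K_i$ are closed and convex, and*

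$$K_i=D_{p_i}^{-1}(0)\ \ (i\ge0),\qquad K_{i-1}=\operatorname{cl}\operatorname{dom}D_{p_i}\ \ (i\ge1),\qquad K_m=T_Z(0). \tag{2.1}$$

**Proof.** The resolvent $J_r=(I+\Delta_{p,r})^{-1}$ is firmly nonexpansive and fixes 0. For fixed $\zeta$, its value is determined by a pair $(z,w)\in\operatorname{gph}T$ with $\|z\|\le r\|\zeta\|$ and $\|w\|\le r^p\|\zeta\|$. Hence $r\mapsto J_r(\zeta)$ is bounded and, for small $r$, definable. It thus has a limit $J(\zeta)$.

The mapping $J$ is firmly nonexpansive, so it is the resolvent of a maximal monotone mapping $D_p$. By equicontinuity, $J_r\to J$ uniformly on bounded sets. Since $(J_r,I-J_r)$ parameterizes $\operatorname{gph}\Delta_{p,r}$, we get graphical convergence, and

$$\begin{array}{c}\text{each }(v,\omega)\in\operatorname{gph}D_p\text{ is the limit of pairs }(v_r,\omega_r)\in\operatorname{gph}\Delta_{p,r},\\ \text{uniformly for }(v,\omega)\text{ in bounded sets.}\end{array} \tag{2.2}$$

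Homogeneity follows from $\Delta_{p,r}(\lambda\zeta)=\lambda^p\Delta_{p,\lambda r}(\zeta)$.

Let $\|u\|=1$. If $0\in D_p(u)$, then (2.2) gives $\mu(u,\delta,r)=o(r^p)$ for every $\delta$, so $p(u)>p$. Conversely, if $p(u)>p$, then $\mu(u,\delta,r)=o(r^p)$, and compactness yields a zero of $D_p$ within $\delta$ of $u$. This holds for every $\delta$, so $0\in D_p(u)$. For $p>1$, the same argument with $O(r^p)$ shows that $u\in\operatorname{cl}\operatorname{dom}D_p$ if and only if $p(u)\ge p$.

That proves the first two formulas. It also proves closedness and convexity, which hold for the zero set of any maximal monotone mapping. Finally, $p(u)=\infty$ means that $\operatorname{dist}(ru,Z)=o(r)$, and for the convex set $Z$ this says that $u\in T_Z(0)$. □

Next we isolate the properties of the iterations that matter. Let $S(t)$ be the nonexpansive semigroup solving $-\dot x\in T(x)$. For $(v,w)\in\operatorname{gph}T$, the curve $x(t)=S(t)v$ has Lipschitz constant $\|w\|$, and its right derivative exists everywhere and belongs to $-T(x(t))$. In the situation of (2.2), the curves generated by $\Delta_{p,r}$ from $v_r$ converge, uniformly on bounded intervals, to the curve generated by $D_p$ from $v$. For these facts see [5, Theorems 3.1 and 3.16].

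Write $t_{kl}=c_k+\cdots+c_{l-1}$ and $\sigma_{kl}=(c_k^2+\cdots+c_{l-1}^2)^{1/2}$, and fix a constant $\kappa\ge2$. A string $z^a,z^{a+1},\ldots$ of points of norm at most $2r$, with parameters $c_k\ge1$, will be called an *$(r,\eta)$-run* if, for all its indices $k<l$ and all $(v,w)\in\operatorname{gph}T$,

$$\|z^l-v\|\le\|z^k-v\|+2t_{kl}\|w\|+\eta(r+\|v\|), \tag{2.3}$$

$$\exists\,(y,w')\in\operatorname{gph}T\ \text{ with }\ \|y-z^l\|\le\eta r,\quad \sigma_{kl}\|w'\|\le\kappa r, \tag{2.4}$$

$$\|z^l-S(t_{kl})v\|\le2\|z^k-v\|+(\sigma_{kl}+\eta t_{kl})\|w\|+\eta r. \tag{2.5}$$

Any consecutive portion of an $(r,\eta)$-run is again one.

Exact iterations from a point of norm at most $2r$ form an $(r,0)$-run. Indeed, $(I+c_jT)^{-1}$ is nonexpansive and takes $v+c_jw$ to $v$, which gives (2.3). Monotonicity gives

$$\|w^{j+1}\|\le\|w^j\|,\qquad \|z^{j+1}\|^2+c_j^2\|w^{j+1}\|^2\le\|z^j\|^2,$$

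and hence (2.4) with $(y,w')=(z^l,w^l)$.

Inequality (2.5) is an estimate of Kobayashi's kind [8]. To obtain it, interpolate step $j$ by $z(t)=z^{j+1}+\tau w^{j+1}$, where $\tau$ is the time remaining in that step. With $x(t)=S(t)v$ and $\xi=-\dot x$, monotonicity gives almost everywhere

$$\tfrac{d}{dt}\|z-x\|^2=-2\langle w^{j+1}-\xi,z-x\rangle\le2\tau\langle\xi-w^{j+1},w^{j+1}\rangle\le\tfrac{\tau}{2}\|w\|^2. \tag{2.6}$$

Integration yields $\|z^l-S(t_{kl})v\|^2\le\|z^k-v\|^2+\frac14\sigma_{kl}^2\|w\|^2$.

For an admissible sequence, the bound $\|z^k-y^{k+1}\|\le r_k$ implies that

$$\|z^{k+1}-y^{k+1}\|\le\varepsilon_k'r_k\ \text{ and }\ r_{k+1}\le(1+\varepsilon'_k)r_k,\quad\text{where }\varepsilon_k'=\varepsilon_k/(1-\varepsilon_k).$$

For large $a$, therefore, $r_k\le2r_a$ whenever $k\ge a$. Moreover, exact iterations started at such a $z^k$ remain within $2r_a\sum_{j\ge a}\varepsilon'_j$ of the given ones. Consequently

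$$\text{for large }a\text{, the tail }z^a,z^{a+1},\ldots\text{ is an }(r_a,\eta_a)\text{-run, with }\eta_a\to0. \tag{2.7}$$

**Theorem 2.2** (attraction on separated time scales). *For each $i\in\{0,\ldots,m\}$ and $\delta\in(0,1)$ there exist $L>0$ and $\eta>0$ such that every $(r,\eta)$-run $z^a,\ldots,z^b$ with $r\le\eta$ satisfies*

$$t_{ab}\ge Lr^{1-p_i}\quad\Longrightarrow\quad\operatorname{dist}(z^b,K_i)\le\delta r.$$

**Proof.** Put $p=p_i$ and $\zeta^k=z^k/r$. Multiply the parameters by $r^{p-1}$, and denote the resulting quantities by $\hat t_{kl}$ and $\hat\sigma_{kl}$. Then (2.3)–(2.5) hold with $\Delta_{p,r}$ in place of $T$ and 1 in place of $r$.

By graphical convergence and compactness there is $\beta>0$ such that

$$\|\zeta\|\le3,\quad\|\omega\|\le\beta\quad\Longrightarrow\quad\operatorname{dist}(\zeta,K_i)\le\delta/8 \tag{2.8}$$

for all $(\zeta,\omega)$ in $\operatorname{gph}D_p$, or in $\operatorname{gph}\Delta_{p,r}$ with $r$ small. In view of (2.4), the conclusion holds for small $\eta$ whenever $\hat\sigma_{ab}\ge\Sigma:=\kappa/\beta$. This settles the case $i=0$ with $L=\Sigma^2$, because $c_k\ge1$ makes $\sigma_{ab}^2\ge t_{ab}$.

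Now let $i\ge1$, assume the theorem for $i-1$, and suppose that $\hat\sigma_{ab}<\Sigma$. Let $S_0$ be the semigroup of $D_p$. Following [3], we use the identity $S_0(t)(\lambda v)=\lambda S_0(\lambda^{p-1}t)v$ for $v\in\operatorname{dom}D_p$. Together with nonexpansiveness it gives

$$\|S_0(\lambda^{p-1}t)v-S_0(t)v\|\le2(1-\lambda^{-1})\|v\|\quad\text{for }\lambda>1.$$

Letting $\lambda\searrow1$, we find that the right derivative of $S_0(t)v$ has norm at most $2\|v\|/((p-1)t)$. Hence, by (2.8),

$$\operatorname{dist}(S_0(t)v,K_i)\le\delta/8\quad\text{when }\|v\|\le3\text{ and } t\ge H:=6/((p-1)\beta). \tag{2.9}$$

By (2.1) there is a finite set $F$ of pairs $(v,\omega)\in\operatorname{gph}D_p$ with $\|v\|\le3$ whose first components come within $\delta/16$ of every point of $K_{i-1}$ of norm at most 2. Let $M$ exceed all the norms $\|\omega\|$ in $F$. Set $s=\min\{1,\delta/(8M)\}$, take an integer $N\ge\Sigma^2/s^2$, and let

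$$L=N(H+2+\Sigma).$$

Working backward from $b$, mark off $N$ consecutive blocks of steps, each as short as possible subject to having rescaled duration at least $H+2$. Every rescaled parameter is less than $\Sigma$, so the blocks fit into the run and have total duration at most $L$. One block, say from $j$ to $l$, has $\hat\sigma_{jl}\le s$. Let $k$ be its first index with $\hat t_{jk}\ge1$. Then $\hat t_{jk}\le2$, so $H\le\hat t_{kl}\le L$.

The unscaled duration $t_{jk}$ is at least $r^{1-p}$, which exceeds any given multiple of $r^{1-p_{i-1}}$ when $r$ is small. For small $\eta$, the induction hypothesis thus gives $\operatorname{dist}(\zeta^k,K_{i-1})\le\delta/16$. Then $\|\zeta^k-v\|\le\delta/8$ for some $(v,\omega)\in F$.

Apply (2.5) from $k$ to $l$ with the pair $(v_r,\omega_r)$ of (2.2). From the convergence of the semigroups and (2.9) we obtain

$$\operatorname{dist}(\zeta^l,K_i)\le\delta/4+sM+\delta/8+o(1)\le\delta/2+o(1),$$

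where $o(1)$ tends to 0 with $\eta$, uniformly over the runs in question.

Let $v'$ be the projection of $\zeta^l$ on $K_i$, so that $(v',0)\in\operatorname{gph}D_p$. Apply (2.3) from $l$ to $b$ with the approximations to this pair given by (2.2). Since $\hat t_{lb}\le L$, we get $\|\zeta^b-v'\|\le\delta/2+o(1)$, which is at most $\delta$ for small $\eta$. □

The constant governing the linear case is

$$\bar a=\sup\{\|\zeta\|\mid\zeta\in K_0^\circ,\ \omega\in D_1(\zeta),\ \|\omega\|\le1\}.$$

It is the constant of [18, Theorem 2.4] with $N_Z(\bar z)$ replaced by its subcone $K_0^\circ$. It is always finite, since otherwise normalization would produce a unit vector in $K_0\cap K_0^\circ$.

**Theorem 2.3** (classification of rates and directions). *Under (1.4), every admissible sequence has a unique type $i\in\{0,\ldots,m\}$ such that all cluster points $u$ of $\{u^k\}$ lie in the cone $C_i$ of (1.5). In particular they all have $p(u)=p_i$.*

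(a) *If $i=0$, then $r_k=O(t_k^{-\alpha})$ for every $\alpha>0$, and with $c_\infty=\liminf_kc_k$ one has*

$$\limsup_{k\to\infty}\frac{r_{k+1}}{r_k}\le\frac{\bar a}{\sqrt{\bar a^2+c_\infty^2}}<1.$$

(b) *If $i\ge1$, then $r_k\asymp t_k^{-1/(p_i-1)}$.*

**Proof.** Besides (1.2) and (2.7), we will use only that

$$z^{k+1}=y^{k+1}+o(r_k),\qquad z^k=y^{k+1}+c_kw^{k+1}+o(r_k),\qquad w^{k+1}\in T(y^{k+1}). \tag{2.10}$$

Let $U$ be the compact set of cluster points of $\{u^k\}$. In (2.3), take $v$ to be the projection of $z^k$ on $Z$, take $w=0$, and let $l\to\infty$. This gives $r_k\le2\operatorname{dist}(z^k,Z)+o(r_k)$, so $U$ does not meet $K_m=T_Z(0)$.

Let $i\ge0$ be the least index with $U\cap K_i=\emptyset$. The ratio $\operatorname{dist}(z^l,K_i)/r_l$ is eventually bounded away from 0. By Theorem 2.2, for every $\delta>0$ there is therefore an $L$ such that, for all large $k$,

$$t_{kl}\ge Lr_k^{1-p_i}\quad\Longrightarrow\quad r_l\le\delta r_k. \tag{2.11}$$

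*The upper bound.* Fix $q\ge p_i$ with $q>1$, and put $s_k=t_kr_k^{q-1}$. Use (2.11) with $\delta$ so small that $2\Lambda\delta^{q-1}\le1$. Given a large $k$, let $l$ be the first index with $t_l\ge2t_k$. Then $t_l\le2\Lambda t_k$, and $s_j\le2^q\Lambda s_k$ for $k\le j\le l$.

If $s_k\ge L$, then $t_{kl}\ge t_k\ge Lr_k^{1-p_i}$, and (2.11) gives $s_l\le s_k$. In any case, then, $s_l\le\max\{s_k,2^q\Lambda L\}$. Repeating from $l$, we conclude that

$$\sup\nolimits_k t_kr_k^{q-1}<\infty\quad\text{whenever }q\ge p_i\text{ and }q>1. \tag{2.12}$$

It follows that $t_k=o(r_k^{1-q})$ for every $q>p_i$.

*Polarity.* If $i<m$, let $q=p_{i+1}$ and take $v$ in $\operatorname{dom}D_q$, a dense subcone of $K_i$. If $i=m$, take any $q>p_m$ and $v\in K_m$. In both cases $\operatorname{gph}T$ contains pairs of the form $(r_kv+o(r_k),\,O(r_k^q))$.

Fix $\delta$, and let $l$ be the first index satisfying the premise of (2.11). Then

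$$t_{kl}\le\Lambda(t_k+Lr_k^{1-p_i})=o(r_k^{1-q}).$$

Insert these pairs into (2.3), divide by $r_k$, and pass to a subsequence on which $u^k\to u\in U$. The result is $\|v\|-\delta\le\|u-v\|$. Since $\delta$ is arbitrary, $2\langle u,v\rangle\le1$. As $v$ ranges over a dense subcone of $K_i$, this proves that $U\subset K_i^\circ$.

*The case $i=0$.* The first claim in (a) is (2.12). For the second, take any subsequence along which $r_{k+1}/r_k$ converges to some $\rho>0$. From (2.10) and $\langle y^{k+1},w^{k+1}\rangle\ge0$ we have

$$\|y^{k+1}\|^2+c_k^2\|w^{k+1}\|^2\le(1+o(1))r_k^2.$$

We may thus suppose that $(y^{k+1},w^{k+1})/r_k\to(\zeta,\omega)\in\operatorname{gph}D_1$. Here $\zeta/\rho\in U\subset K_0^\circ$, so $\rho\le\bar a\|\omega\|$. The displayed inequality then forces $c_\infty<\infty$ and $\rho^2(1+c_\infty^2/\bar a^2)\le1$. This proves (a).

*The lower bound for $i\ge1$.* Put $p=p_i$. Choose finitely many pairs $(v,\omega)\in\operatorname{gph}D_p$ with $\|v\|=1$ whose first components come within $1/20$ of every unit vector in $K_{i-1}$. Let $M$ exceed the norms $\|\omega\|$, and put $h=1/(20M)$. Call $k$ *good* if $\|u^k-v\|\le1/10$ for one of these $v$. There are arbitrarily large good indices, because $U$ meets $K_{i-1}$.

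For a large good $k$, let $l=l(k)$ be the first index with $t_{kl}\ge hr_k^{1-p}$. From (2.2) and (2.3),

$$\|z^{l-1}/r_k-v\|\le\tfrac1{10}+2hM+o(1)\le\tfrac14. \tag{2.13}$$

Hence $r_{l-1}\ge\frac34r_k$. By (1.2) and (2.12), the numbers $\hat c_k=c_{l-1}r_k^{p-1}$ are then bounded by a constant $\hat c$. We claim that there is $\gamma>0$ with

$$r_{l(k)}\ge\gamma r_k\quad\text{for all large good }k. \tag{2.14}$$

If not, then by (2.10) there is a subsequence, with $v$ fixed, along which

$$y^l/r_k\to0,\qquad c_{l-1}w^l/r_k\to\zeta,\qquad\|\zeta-v\|\le\tfrac14.$$

For $\lambda>0$, write the monotonicity inequality of $\Delta_{p,r_k}$ between $(y^l/r_k,\,w^l/r_k^p)$ and the approximations (2.2) to $(\lambda v,\lambda^p\omega)$. Multiplying by $\hat c_k$ and passing to the limit, we get $\langle\zeta,v\rangle\le\hat cM\lambda^p$. For small $\lambda$ this contradicts $\langle\zeta,v\rangle\ge3/4$. Thus (2.14) holds.

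Because $p>p_{i-1}$, Theorem 2.2 at level $i-1$ gives

$$\sup\nolimits_{j\ge l(k)}\operatorname{dist}(z^j,K_{i-1})=o(r_k). \tag{2.15}$$

Together with (2.14), this shows that $l(k)$ is good whenever $k$ is good and large enough. We obtain an infinite chain of good indices $k_{\nu+1}=l(k_\nu)$. For $k_{\nu+1}\le j\le k_{\nu+2}$ we have

$$r_j\ge\tfrac12r_{k_{\nu+2}}\ge\tfrac12\gamma^2r_{k_\nu},\qquad t_j\ge hr_{k_\nu}^{1-p}.$$

Therefore $t_jr_j^{p-1}\ge h(\gamma^2/2)^{p-1}$, which with (2.12) proves (b). The same bound on $r_j$, combined with (2.15), gives $\operatorname{dist}(u^j,K_{i-1})\to0$. Hence $U\subset C_i$. A unit vector in $C_i$ lies in $K_{i-1}\setminus K_i$ and so has order $p_i$, which makes the type unique. □

**Theorem 2.4** (number of types and criterion for linear convergence). *The cones $C_0,\ldots,C_m$ lie in $N_Z(\bar z)$, and vectors from two different ones have nonpositive inner product. At most $2\dim N_Z(\bar z)\le2n$ types therefore occur at $\bar z$. Every admissible sequence converges Q-linearly if*

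$$K_{i-1}\cap K_i^\circ=\{0\}\quad\text{for }i=1,\ldots,m, \tag{2.16}$$

*and this condition is implied by (1.3).*

**Proof.** We have $C_i\subset K_i^\circ\subset K_m^\circ=N_Z(\bar z)$, and $C_j\subset K_i$ when $j>i$. That gives the first assertion.

A space of dimension $d$ contains at most $2d$ nonzero vectors with pairwise nonpositive inner products. To see this, project them on the orthogonal complement of one of them. At most one other vector is annihilated, and the remaining inner products stay nonpositive, so induction applies.

Finally, (2.16) leaves only type 0. Condition (1.3) says that $K_0\cap N_Z(\bar z)=\{0\}$, and that intersection contains $C_i$ for each $i\ge1$. □

The bound $2n$ is reached on $\mathbb R^n$ by the mapping with components

$$T_j(z)=\max\{z_j,0\}^{a_j}-\max\{-z_j,0\}^{b_j},$$

where the $a_j$ and $b_j$ are $2n$ distinct rational numbers greater than 1. Each coordinate half-axis is invariant under exact iterations and has its own exponent.

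Condition (2.16) is strictly weaker than (1.3). In $\mathbb R^2$, let $K_0,K_1,K_2$ be the sectors with polar angles in $[0,2\pi/3]$, $[0,\pi/3]$ and $\{0\}$. Take $T=\nabla f$ for the convex function

$$f(z)=\operatorname{dist}^2(z,K_0)+\operatorname{dist}^4(z,K_1)+\operatorname{dist}^6(z,K_2).$$

For a unit vector $u\in K_{i-1}\setminus K_i$ we have $\|\nabla f(ru)\|=O(r^{2i+1})$, and $\|\nabla f(z)\|\ge f(z)/\|z\|$ gives a matching lower bound near that ray. The three sectors thus form the chain of Theorem 2.1. They satisfy (2.16), whereas (1.3) fails at $\zeta=(0,1)$. Admissible sequences do exist here, since exact iterations from a nonzero point of $K_0^\circ$ move radially toward 0.

Theorem 2.3 can also be compared with the known upper estimates. A local error bound $\operatorname{dist}(z,Z)\le a\|w\|^\gamma$ with $0<\gamma<1$ forces every finite order to be at most $1/\gamma$. Under (1.4) it therefore gives $r_k=O(t_k^{-\gamma/(1-\gamma)})$, with twice the exponent quoted in Section 1.

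Subanalyticity, monotonicity and the growth restriction in (1.2) are all needed, as the following exact iterations show.

- For $T(x)=x/\log(1/|x|)$ near $0\in\mathbb R$ and $c_k\equiv1$, one finds $\log(1/r_k)\sim\sqrt{2k}$. This rate is neither linear nor a power.
- For the nonmonotone polynomial mapping $T(z)=(z_1^3,\ z_1^2z_2-z_1^3)$ with $c_k\equiv1$ and $z_1^0>0$, we have $z_1^k\asymp k^{-1/2}$. The ratio $z_2^k/z_1^k$ increases at each step by $(z_1^{k+1})^2/(1+(z_1^{k+1})^2)$, so $r_k\asymp k^{-1/2}\log k$.
- For $T(x)=x^3$, the relation $r_k=r_{k+1}+c_kr_{k+1}^3$ shows that $r_k\asymp t_k^{-1/2}$ is possible only if $t_{k+1}/t_k$ is bounded.

## 3 Specialization to subspaces and analytic mappings

So far we have restricted the rates that can occur. When $K_i$ is a subspace, a topological argument in the manner of Ważewski's principle shows that the $i$th rate does occur. We do not determine which types are attained for general cones.

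**Theorem 3.1** (attainment of a rate). *Let the parameters $c_k\ge1$ be bounded, and suppose that $K_i$ is a subspace for some $i\ge1$. Then there are points arbitrarily near to $\bar z$ from which exact execution generates an admissible sequence of type $i$.*

**Proof.** Consider the open sets $\Omega_j=\{z\mid\operatorname{dist}(z,K_j)<\|z\|/20\}$ for $j=0,\ldots,m$. We first show that if an exact sequence has $z^k\in\Omega_j$, with $r=\|z^k\|$ below a fixed small threshold, then for all $l\ge k$

$$z^l\ne0,\qquad\operatorname{dist}(z^l,K_j)\le\tfrac18\|z^l\|,\qquad\|z^{l+1}-z^l\|\le\tfrac14\|z^l\|. \tag{3.1}$$

Take $L$ from Theorem 2.2 at level $j$ with $\delta=1/40$. Let $b$ be the first index with $t_{kb}\ge Lr^{1-p_j}$. Then $t_{kb}=O(r^{1-p_j})$, because the parameters are bounded. Let $v$ be the projection of $z^k$ on $K_j$. By (2.2), $\operatorname{gph}T$ contains a pair $(v+o(r),o(r^{p_j}))$, so (2.3) yields

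$$\|z^l-v\|\le r/10\ \text{ and hence }\ \|z^l\|\ge0.85\,r\quad\text{for }k\le l\le b.$$

This gives (3.1) for $k\le l<b$. Also $\operatorname{dist}(z^b,K_j)\le r/40$, so $z^b\in\Omega_j$ and the argument can be repeated from $b$.

Now let $\Pi$ be the orthogonal projection on $K_i$. The convex cone $K_{i-1}$ properly contains this subspace, so it contains a unit vector $e\perp K_i$. For small $\rho>0$, consider the exact sequences $z^l(v)$ starting from

$$z^0(v)=\rho(v+e/30),\qquad v\in K_i,\quad\|v\|\le1.$$

They depend continuously on $v$. All start in $\Omega_{i-1}$, and those with $\|v\|=1$ start in $\Omega_i$.

For the latter, (3.1) gives $\|\Pi z^l(v)\|>\|z^{l+1}(v)-z^l(v)\|$. The linear homotopy from $\Pi z^l(\cdot)$ to $\Pi z^{l+1}(\cdot)$ thus has no zero on the unit sphere of $K_i$. Since $\Pi z^0(v)=\rho v$, invariance of the Brouwer degree provides, for every $l$, a point $v_l$ with $\Pi z^l(v_l)=0$. (If $K_i=\{0\}$, take $v_l=0$.) By (3.1), none of $z^0(v_l),\ldots,z^l(v_l)$ lies in $\Omega_i$.

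For a cluster point $v$ of $\{v_l\}$, the sequence $z^l(v)$ then never enters the open set $\Omega_i$. It converges by [17] to a point of $Z\subset K_m\subset K_i$. That point must be 0, because $K_i\setminus\{0\}\subset\Omega_i$. By (3.1) at level $i-1$, the sequence never reaches 0, so it is admissible.

Its limiting directions avoid $K_i$, so its type is at most $i$. A smaller type would put those directions in $K_{i-1}^\circ$, contradicting (3.1) at level $i-1$. □

It is known that linear convergence at a rate uniform over starting points forces an error bound [12]. No uniformity is required in the next result.

**Theorem 3.2** (necessity of Rockafellar's criterion). *Let the parameters $c_k\ge1$ be bounded, and let $\bar z$ be a relative interior point of $Z\cap\mathcal Z$, for instance an isolated solution. Then the following are equivalent:*

(a) *condition (1.3) holds;*

(b) *every admissible sequence converges Q-linearly;*

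(c) *every exact admissible sequence has $r_k=O(k^{-\alpha})$ for all $\alpha>0$.*

**Proof.** Theorem 2.4 shows that (a) implies (b), which implies (c). The cone $K_m=T_Z(\bar z)$ is a subspace. If $m\ge1$, Theorem 3.1 supplies a sequence violating (c). Hence (c) forces $K_0=T_Z(\bar z)$, which gives (a). □

For analytic mappings, the whole chain consists of subspaces and can be found by looking along straight lines. This parallels the flag that Schulz [21] attached to a smooth convex function of finite type. Let $\nu(u)\le\infty$ denote the order of vanishing at $s=0$ of

$$\langle T(\bar z+su),u\rangle=\textstyle\sum_{j\ge1}a_j(u)s^j. \tag{3.2}$$

**Theorem 3.3** (rates for analytic mappings). *Let $T$ be single-valued, real-analytic and monotone near $\bar z$. Then the cones $K_i$ are subspaces, the orders $p_i$ are odd integers, and*

$$p(u)=\nu(u)\quad\text{for all unit vectors }u\in K_0=\ker\nabla T(\bar z).$$

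*For any bounded parameters $c_k\ge1$, the sublinear orders of convergence to $\bar z$ are therefore precisely the orders $k^{-1/(\nu(u)-1)}$ for such $u$ with $\nu(u)<\infty$. There are at most $\dim K_0-\dim Z$ of them, and sequences of different types have orthogonal limiting directions.*

**Proof.** The function (3.2) is nondecreasing in $s$, so $\nu(u)$ is odd or infinite. Also $\nu(-u)=\nu(u)$. We need two elementary observations.

First, if two pairs in the graph of a maximal monotone mapping satisfy $\langle w_1-w_0,z_1-z_0\rangle=0$, then the segment of pairs $(z_\theta,w_\theta)$ joining them lies in the graph. Indeed, for any $(z,w)$ in the graph, $\langle w-w_\theta,z-z_\theta\rangle$ is affine in $\theta$ and nonnegative at both ends.

Second, let $G=(G_1,G_2)$ be continuous and monotone on $\mathbb R^2$, with $G(0,0)=0$. Then

$$G_1(x,0)\equiv0\quad\Longrightarrow\quad G_2(x,0)\equiv bx\ \text{ and }\ G_1(x,y)\equiv-by\ \text{ for some } b. \tag{3.3}$$

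The first identity comes from the first observation. The monotonicity inequality between $(x,y)$ and $(x',0)$ is then affine in $x'\in\mathbb R$, and the vanishing of its slope gives the second.

The cone $K_0$ is a subspace. Suppose that $V=K_{i-1}$ is a subspace, where $1\le i\le m$, and put $p=p_i$. We will show that every unit vector $u\in V$ has

$$\nu(u)\ge p,\quad\text{with strict inequality if and only if }u\in K_i. \tag{3.4}$$

The domain of a maximal monotone mapping contains the relative interior of its closure [20, 12.41], so $\operatorname{dom}D_p=V$. Take any $\omega\in D_p(u)$, and choose $u_r\to u$ with $r^{-p}T(ru_r)\to\omega$. Define

$$F_r(x,y)=r^{-p}\big(\langle T(rxu+ryu_r),u\rangle,\ \langle T(rxu+ryu_r),u_r\rangle\big).$$

On each bounded subset of $\mathbb R^2$ this mapping is monotone for small $r$. Both components of $F_r(0,1)$ tend to $\langle\omega,u\rangle$. Let $G_r$ be its Taylor polynomial of degree $\lfloor p\rfloor$ at the origin. Then $F_r-G_r\to0$ uniformly on bounded sets.

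Monotonicity gives $0\le F_{r,2}(0,y)\le F_{r,2}(0,1)$ for $y\in[0,1]$. Since all norms on polynomials of bounded degree are equivalent, the coefficients of $G_{r,2}(0,\cdot)$ satisfy

$$r^{j-p}|a_j(u_r)|\le C\langle\omega,u\rangle+o(1)\quad\text{for }j\le p \tag{3.5}$$

with some constant $C$. Hence $\nu(u)\ge p$. If $u\in K_i$, we can take $\omega=0$ and get $\nu(u)>p$.

Conversely, suppose that $\nu(u)>p$, so that $G_{r,1}(x,0)\equiv0$. The monotone linear mapping $\nabla T(0)$ has the same kernel as its adjoint, and $u$ lies in that kernel. Therefore $G_{r,1}$ has no linear terms. Any limit $G$ of the polynomials $G_r/\max\{1,\|G_r\|\}$ inherits these two properties and is monotone. By (3.3), it has $G_1\equiv0$ and $G_2(x,0)\equiv0$.

If $\|G_r\|\to\infty$ along a sequence, we get such a limit with $\|G\|=1$ and, by (3.5), with $G_2(0,y)\equiv0$. Applying (3.3) with the coordinates exchanged makes $G_2$ a multiple of $x$, hence zero. That is a contradiction. So $G_r$ is bounded and $G_{r,1}\to0$, which proves that $\langle\omega,u\rangle=0$.

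The first observation now puts $(\theta u,\theta\omega)$ in $\operatorname{gph}D_p$ for $\theta\in(0,1]$. By homogeneity, $\theta^{1-p}\omega\in D_p(u)$. Letting $\theta\searrow0$ in the monotonicity inequality shows that $\omega$ is normal to $\operatorname{dom}D_p=V$ at $u$, so $\omega\perp V$. Maximality then gives $0\in D_p(u)$, and (3.4) is proved.

By (3.4), the convex cone $K_i$ is symmetric and thus a subspace. Moreover $\nu(u)=p_i$ on $K_{i-1}\setminus K_i$, so $p_i$ is odd. This completes the induction. Since $K_m=T_Z(0)$ is a subspace, 0 is a relative interior point of $Z$, and $\nu=\infty$ on $K_m$. The remaining assertions follow from Theorems 2.3 and 3.1. □

Even for polynomial mappings, the directions need not converge, and $\asymp$ cannot be improved to asymptotic equivalence. On $\mathbb R^2$, take

$$T(z)=\|z\|^2z+\lambda\|z\|^2(-z_2,z_1)+\lambda(z_1^2-z_2^2)z.$$

This is monotone for small $\lambda>0$, because the Jacobian of the first term is at least $\|z\|^2I$. In polar coordinates, exact iterations with $c_k\equiv1$ satisfy

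$$r_{k+1}^{-2}-r_k^{-2}=2(1+\lambda\cos2\theta_k)+O(r_k^2),\qquad\theta_{k+1}-\theta_k=-\lambda r_k^2+O(r_k^4).$$

Thus $r_k^2\asymp1/k$, and every direction is a cluster point. If $kr_k^2$ converged, the averages of $\cos2\theta_j$ over $k\le j\le(1+\delta)k$ would converge for each $\delta>0$. That is impossible for small $\delta$, since $\theta_j$ varies by only $O(\delta)$ on such a range, while $\cos2\theta_k$ clusters at both 1 and $-1$.

## 4 Generalization to variable metrics and averaged iterations

In the variable metric algorithm of [18, Section 4], the first relation in (1.1) becomes

$$z^k=y^{k+1}+c_kB_k^{-1}w^{k+1}, \tag{4.1}$$

with $B_k$ self-adjoint and positive-definite. Write $\|z\|_B=\langle z,Bz\rangle^{1/2}$. We assume that

$$\textstyle\sum_k\|B_{k+1}-B_k\|<\infty\quad\text{and}\quad B_\infty=\lim_kB_k\text{ is positive-definite}. \tag{4.2}$$

Conditions (4.6) and (4.8) of [18] imply this. They bound $B_k$ uniformly from below, and they provide a bounded nondecreasing sequence $\beta_k\ge1$ for which $\beta_k^{-2}B_k$ decreases in the semidefinite order. Taking traces shows that the differences are summable. Measuring errors in $\|\cdot\|_{B_k}$, as in [18], only changes $\varepsilon_k$ by a bounded factor.

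**Theorem 4.1** (classification with variable metrics). *Under (4.2), Theorems 2.3 and 2.4 hold for the iterations (4.1), with the same orders $p_i$ and cones $K_i$. Norms, polars, normal cones and the constant $\bar a$ are to be taken for the inner product $\langle\cdot,B_\infty\cdot\rangle$ and the mapping $B_\infty^{-1}T$.*

**Proof.** Passing to that inner product and mapping preserves maximal monotonicity and the zero sets of all the mappings $D_p$. It therefore preserves the orders and cones, and we may assume that $B_\infty=I$. We must verify (2.7) and (2.10).

Below, $o(1)$ refers to the starting index of a tail tending to infinity. By (4.2), all the successive changes of norm along a tail, from $\|\cdot\|_{B_j}$ to $\|\cdot\|_{B_{j+1}}$, together cost a factor $1+o(1)$. The same is true for the inverses.

The $j$th exact step is firmly nonexpansive in $\|\cdot\|_{B_j}$ and fixes 0. Compositions of such steps thus have Lipschitz constant $1+o(1)$, and $\|z^j-y^{j+1}\|=O(r_j)$. This gives (2.10). As in Section 2, it also reduces (2.7) to the case of exact execution.

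For exact steps and $(v,w)\in\operatorname{gph}T$, monotonicity gives

$$\|z^{j+1}-v\|_{B_j}\le\|z^j-v\|_{B_j}+c_j\|w\|_{B_j^{-1}},$$

$$\|w^{j+1}\|_{B_j^{-1}}\le\|w^j\|_{B_j^{-1}},\qquad\|z^{j+1}\|_{B_j}^2+c_j^2\|w^{j+1}\|_{B_j^{-1}}^2\le\|z^j\|_{B_j}^2.$$

These yield (2.3), and (2.4) with $\kappa=3$. For (2.5), interpolate by $z(t)=z^{j+1}+\tau B_j^{-1}w^{j+1}$. In place of (2.6) we have

$$\begin{aligned}\tfrac d{dt}\|z-x\|_{B_j}^2&=-2\langle w^{j+1}-\xi,z-x\rangle+2\langle(B_j-I)\xi,z-x\rangle\\&\le\tfrac\tau2\|\xi\|_{B_j^{-1}}^2+2\|B_j-I\|\,\|w\|\,\|z-x\|.\end{aligned}$$

The maximum $E$ of $\|z-x\|$ between steps $k$ and $l$ therefore satisfies

$$E^2\le(1+o(1))\big(\|z^k-v\|^2+\tfrac14\sigma_{kl}^2\|w\|^2\big)+o(1)\,t_{kl}\|w\|E.$$

Solving for $E$ gives (2.5). □

Splitting methods often iterate a mapping $R$ that is *averaged*, meaning that $R=(1-\theta)I+\theta R'$ with $R'$ nonexpansive and $\theta\in(0,1)$. Such a mapping need not be a resolvent, but the same classification applies.

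**Theorem 4.2** (classification for averaged iterations). *Let $R:\mathcal H\to\mathcal H$ be averaged with subanalytic graph, and let $z^{k+1}=R(z^k)$ converge to $\bar z$ without reaching it. Form the orders and cones of $T=I-R$ at $\bar z$. Then all cluster points of $\{u^k\}$ lie in a single cone $C_i$. The convergence is Q-linear if $i=0$, and $\|z^k-\bar z\|\asymp k^{-1/(p_i-1)}$ if $i\ge1$. At most $2n$ types occur at $\bar z$.*

**Proof.** The mapping $T$ is continuous and monotone, hence maximal monotone. Take $\bar z=0$ and $c_k\equiv1$. We check (2.7) with $\eta_a=0$.

Nonexpansiveness gives $\|R(z)-v\|\le\|z-v\|+\|T(v)\|$, and thus (2.3). The norms $\|T(z^j)\|$ are nonincreasing, and averagedness gives

$$r_{j+1}^2+\tfrac{1-\theta}{\theta}\|T(z^j)\|^2\le r_j^2. \tag{4.3}$$

This yields (2.4) with $y=z^l$ and $\kappa$ depending only on $\theta$. The nonlinear Chernoff estimate $\|S(j)v-R^j(v)\|\le\sqrt j\,\|T(v)\|$ of [5, Theorem 1.7] yields (2.5).

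In the proof of Theorem 2.3, relation (2.10) was used only for (2.14) and for the Q-linear rate. Here $t_{kl}\le hr_k^{1-p}+1$ for $l=l(k)$, so (2.13) holds with $z^l$ in place of $z^{l-1}$, and (2.14) follows directly. In type 0, no limiting direction lies in $K_0=D_1^{-1}(0)$, so $\liminf_k\|T(z^k)\|/r_k>0$. Then (4.3) gives Q-linear convergence. The count of types comes from Theorem 2.4. □

Theorem 4.2 applies to cyclic projections onto closed convex semialgebraic sets with a common point. It also applies to the governing sequence of Douglas–Rachford splitting for two semialgebraic maximal monotone mappings whose sum has a zero, as for a semidefinite program with a Karush–Kuhn–Tucker point. Every such sequence terminates, converges Q-linearly, or has error of exact order $k^{-\alpha}$ for a rational $\alpha>0$.
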